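# Lossless Structured Directional Pruning to O(n) Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured directional pruning removes whole neurons while staying in the flat valley of the training loss. We ask how far it can go. For $n$ training inputs in $\mathbb R^d$, Carathéodory's theorem reduces a two-layer network to $n$ neurons, or about $nd$ parameters. For Gaussian inputs with $d\le n\lesssim d^2/\log^3 d$, we prove that $O(n/(d\varepsilon^2))$ neurons suffice for every two-layer ReLU network. All training outputs are preserved exactly, and the weight-decay cost grows by a factor of at most $1+\varepsilon$. For fixed $\varepsilon$ this is $O(n)$ parameters, which is optimal. At depth $L$ we obtain $O(Ln)$ parameters at a constant factor in cost. For two layers and every $n\ge d$, a polynomial-time algorithm attains the bound up to logarithms. The tolerance $\varepsilon$ is essential: exact minimizers of the group lasso penalty can need $(n/d)^{2-o(1)}$ neurons.

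## 1 Introduction

An overparameterized network can move in many directions without changing its training outputs. Chao et al. [2] proposed to prune weights along these directions, so that no retraining is needed. Li et al. [1] extended the idea to groups of weights, such as neurons and filters, and called it structured directional pruning (SDP). Both analyses describe a small displacement from a trained network. Neither says how small a network the valley contains.

Two counts suggest different answers. There are $n$ outputs to preserve, so one might hope to keep about $n$ *parameters*. The known guarantees that preserve both the outputs and the norm keep $n$ *neurons*. The gap is a factor $d$, the size of a group. The norm matters here: without it one could discard the network and memorize its outputs with very large weights.

We show that the first count is correct for Gaussian inputs, for all networks simultaneously.

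### 1.1 Contributions

Our main result, Theorem 2, prunes any ReLU network to width $O(n/d)$ with unchanged training outputs and a controlled weight-decay cost. It also bounds the change on new inputs. With $O(n/d)$ spare neurons, the pruning is a continuous path inside the valley.

Its main ingredient, Theorem 1, fits arbitrary bounded labels exactly with a number of neurons and a total weight that are both optimal up to constants. Exactness comes from a concave lower bound and Brouwer's theorem.

Theorem 3 gives a polynomial-time version for every sample size. Theorem 4 shows that the factor $n/d$ and a polynomial dependence on $1/\varepsilon$ are both necessary.

### 1.2 Related Works

**Lossless pruning:** The bound of $n$ or $n+1$ neurons is the representer theorem for two-layer networks [3, 4]. Mishkin and Pilanci [5] turn it into a pruning algorithm. For deep networks the corresponding width is of order $n^2$ [6, 7]. These results hold for all inputs and gain nothing from the dimension.

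**Approximate pruning:** Maurey's sampling argument [8] gives error of order $k^{-1/2}$ with $k$ neurons, and it is the first step of our construction. Recent compression bounds for deep networks [9, 10] also allow an output error.

**Memorization:** Baum's construction [11], adapted to ReLU in [12], fits any labels with $4\lceil n/d\rceil$ neurons but large weights. Daniely [13] memorizes random labels with $\tilde O(n/d)$ neurons by gradient descent. The closest work is that of Bubeck, Eldan, Lee and Mikulincer [12]. They fit bounded labels to squared error $\delta$ with $\tilde O(n/(d\delta))$ neurons, and their total weight is nearly optimal for worst-case labels. They ask whether it can be smaller for structured data. Our fit is exact, and our weight is within $1+\varepsilon$ of the optimum for each label vector. We borrow from [12] the use of perturbed neurons as gated linear functions and, in Theorem 3, the greedy iteration.

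## 2 Lossless Structured Directional Pruning

### 2.1 Structured Pruning

Let $\sigma(t)=\max(t,0)$ and $\tilde x=(x,1)$. A network $\Theta=(W_1,\dots,W_L)$ with scalar output has function and cost
$$f_\Theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1\tilde x)),\qquad \mathcal C(\Theta)=\frac1L\sum_{l=1}^L\|W_l\|_F^2 .$$
A neuron in hidden layer $l$ consists of a row of $W_l$ and the matching column of $W_{l+1}$. It is *pruned*, or *spare*, if both vanish.

For $L=2$ we write $f=\sum_j a_j\sigma(\theta_j\cdot\tilde x)$ and call $\sum_j|a_j||\theta_j|$ the *path norm*. It is the minimum of $\mathcal C$ over rescalings of the neurons. When $a_j=\pm1$, it is the group lasso penalty with one group per neuron.

The matrices $X$ and $\tilde X$ have rows $x_i$ and $\tilde x_i$, and $f(X)=(f(x_i))_{i\le n}$. An index set as a subscript selects rows or entries. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\gamma=N(0,I_d)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

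### 2.2 Problem Formulation

**Definition 1** (Lossless pruning). A lossless pruning of $\Theta$ with overhead $\varepsilon$ is a continuous path $\Theta(t)$ starting at $\Theta$ such that, for all $t$,
$$f_{\Theta(t)}(X)=f_\Theta(X),\qquad \mathcal C(\Theta(t))\le(1+\varepsilon)\,\mathcal C(\Theta).$$

Every training loss is constant on such a path. The goal is to end with few unpruned neurons.

### 2.3 Difference from Structured Directional Pruning

- SDP works with the flat subspace of the Hessian. Definition 1 requires exact equality of the outputs along the whole path.
- The closed-form solution of SDP multiplies each group by a scalar. This alone cannot go below $n$ neurons in a typical two-layer network. Indeed, if the vectors $\sigma(\tilde X\theta_j)$ span $\mathbb R^n$, then for almost all $(a_j)$ no $n-1$ of them have $f(X)$ in their span.
- SDP seeks to decrease the group penalty. We allow a slight increase, which by Theorem 4 can reduce the width by a polynomial factor.

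## 3 Algorithm & Theoretical Analysis

### 3.1 Algorithm

The construction has two steps.

**(a) Sampling.** In each hidden layer, draw $k$ neurons with probabilities proportional to the products of their incoming and outgoing norms. Rescale them and prune the others.

**(b) Correction.** Let $y\in\mathbb R^n$ be the resulting error on the training inputs. Fit $y$ exactly with $O(n/d)$ further neurons.

The difficulty is to do (b) at small cost. Put
$$\Lambda=\log(en/d),\qquad m=\lfloor c_1d/\Lambda^2\rfloor,$$
where the absolute constant $c_1$ is so small that
$$m\log^2(en/m)\le d/100. \tag{1}$$
We measure the error in the norm
$$\|y\|_\diamond=\max\Big\{\frac{|y|}{\sqrt n},\ \max_{|J|\le m}\frac{|y_J|}{\sqrt d}\Big\}.$$
It is monotone in the $|y_i|$ and satisfies $\|y\|_\diamond\le|y|_\infty$.

### 3.2 Theoretical Analysis

**Assumption 1.** The inputs $x_1,\dots,x_n$ are independent with law $\gamma$, and $n\ge d\ge C$.

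**Assumption 2.** $n\le cd^2/\log^3d$.

**Remark 1.** Nothing is assumed about the labels or the training method, and the network may depend on $X$ arbitrarily. Some assumption on the inputs is necessary, because collinear inputs can require order $n$ neurons.

**Theorem 1.** *Under Assumptions 1 and 2, the following holds with probability at least $1-Ce^{-cd}$. For every $y$ with $\|y\|_\diamond\le1$ there is a two-layer network $g$, without biases, such that $g(X)=y$. It has at most $Cn/d$ neurons, path norm at most $C\sqrt{n/d}$, and $\|g\|_{L^2(\gamma)}\le C$.*

**Remark 2.** By homogeneity, bounded labels on random points of the unit sphere are fitted exactly with $O(n/d)$ neurons and path norm $O(\sqrt n)$. Both orders match the lower bounds in [12].

**Theorem 2.** *Under Assumptions 1 and 2 there is $k_0\le Cn/d$ such that, with probability at least $1-Ce^{-cd}$, the following holds for all $L\ge2$, all $k\ge1$ and all networks $\Theta$ of depth $L$.*

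*Suppose $\Theta$ has $k_0$ spare neurons in its first hidden layer and two in each later one. Then it has a lossless pruning with overhead*
$$C\Big(\frac{n}{kd}\Big)^{1/L}.$$
*The endpoint $\Theta'$ has at most $k+k_0$ unpruned neurons in the first hidden layer and $k+2$ in each later one, and*
$$\|f_{\Theta'}-f_\Theta\|_{L^2(\gamma)}\le CL\,\mathcal C(\Theta)^{L/2}/\sqrt k .$$
*If $L=2$ and the width is at least $n+k_0$, no spare neurons are required.*

Any network can be padded with spare neurons, so the small network $\Theta'$ always exists. Taking $k=\lceil n/d\rceil$ gives $O(n+Ln^2/d^2)=O(Ln)$ parameters with constant overhead. Taking $L=2$ and $k=\lceil Cn/(d\varepsilon^2)\rceil$ gives the following representer theorem.

**Corollary 1.** *On the same event, for every $y\in\mathbb R^n$ and $\varepsilon\in(0,1)$, some two-layer network with at most $Cn/(d\varepsilon^2)$ neurons fits $y$ exactly and has path norm within a factor $1+\varepsilon$ of the minimum over all widths.*

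Theorem 1 uses a fixed point and does not provide an efficient method. At the price of logarithms we obtain one, and we can also drop Assumption 2.

**Theorem 3.** *Under Assumption 1, with probability at least $1-Ce^{-cd}$ over $X$, a randomized algorithm does the following for every two-layer network and every $\varepsilon\in(0,1)$. In an expected polynomial number of real arithmetic operations, it returns a network with the same training outputs, at most $1+\varepsilon$ times the path norm, and at most $Cn\log^6n/(d\varepsilon^2)$ neurons.*

## 4 Lower Bounds & Comparison

**Theorem 4.**

*(i) For every $X$, almost every $y\in\mathbb R^n$ requires at least $n/(d+2)$ neurons in a two-layer network.*

*(ii) Fix $\beta\in(1,2]$ and $\alpha\in(0,1)$, and take $n=\lfloor d^\beta\rfloor$ Gaussian inputs. There are constants $K,\varepsilon_0>0$, depending only on $\alpha,\beta$, and a target $f^\star$ independent of $X$, such that the following holds with probability tending to one. Some two-layer network of path norm at most $1$ fits $f^\star(X)$. For each $\varepsilon\in[(d/n)^\alpha,\varepsilon_0]$, every two-layer network that fits $f^\star(X)$ with path norm at most $1+\varepsilon$ has at least $n/(d\varepsilon\log^Kn)$ neurons.*

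Taking $\alpha$ close to $1$ shows that every exact minimizer of the group penalty can have $(n/d)^{2-o(1)}$ neurons. At $n=d^2$ this is $n^{1-o(1)}$. Yet by Theorem 3, one percent more norm allows $\tilde O(\sqrt n)$ neurons.

| Two-layer result | Training outputs | Neurons | Path norm |
|---|---|---|---|
| Carathéodory [3–5] | exact | $n$ | not increased |
| Maurey [8] | error $O(k^{-1/2})$ per unit norm | $k$ | not increased |
| Baum [11, 12] | exact | $4\lceil n/d\rceil$ | not controlled |
| Harmonic network [12] | squared error $\delta$ | $\tilde O(n/(d\delta))$ | worst-case order, up to logarithms |
| Theorem 2 | exact | $O(n/(d\varepsilon^2))$ | factor $1+\varepsilon$ |

## 5 Conclusions

On Gaussian inputs, removing whole neurons can reach the parameter-counting limit with no change in the training outputs. Rescaling alone cannot reach it, and exact minimization of the group penalty need not reach it. The exponent of $1/\varepsilon$ lies between $1$ and $2$ and remains undetermined. We also leave open whether the logarithms can be removed when $n\gtrsim d^2$. We make no claim that the solver AltSDP of [1] finds the networks constructed here.

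## A Proof of Main Theorems

We use the following standard facts [16–18].

**(F1) Concentration.** A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/K^2}$. The same holds for convex $K$-Lipschitz functions of independent signs. For $N\ge N'$, the expected extreme singular values of an $N\times N'$ standard Gaussian matrix lie in $[\sqrt N-\sqrt{N'},\sqrt N+\sqrt{N'}]$. A random sign matrix of that size has expected norm at most $C\sqrt N$.

**(F2) Chaining.** Let $Y_i(v)$, for $v$ in the ball of radius $h$ in $\mathbb R^d$, be independent centered continuous processes with $Y_i(0)=0$. If $\|Y_i(v)-Y_i(v')\|_{\psi_1}\le K|v-v'|$, then
$$\mathbb E\sup_v\Big|\sum_iu_iY_i(v)\Big|\le CKh\big(\sqrt d\,|u|+d\,|u|_\infty\big).$$
With the sub-Gaussian norm $\psi_2$ in place of the subexponential norm $\psi_1$, the second term is absent.

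**(F3) Nets.** Every subset of the unit ball of an $n$-dimensional normed space contains a $\delta$-net of itself of size at most $(1+2/\delta)^n$.

**(F4) Brouwer.** A continuous map $G$ from the closed unit ball of $\mathbb R^n$ to $\mathbb R^n$ has a zero if $\langle G(u),u\rangle>0$ on the sphere.

### A.1 Proof of Theorem 1

By (F1), (1) and a union bound, with probability at least $1-Ce^{-cd}$,
$$\|X\|\le3\sqrt n,\qquad |X^\top u|\ge\tfrac12\sqrt d\,|u|\ \text{ for all $m$-sparse }u, \tag{2}$$
$$\|\tilde X_J\|^2\le C\big(d+|J|\log(en/|J|)\big)\ \text{ for all }J\ne\emptyset. \tag{3}$$

Set $q=\lfloor m/(10\Lambda)\rfloor$ and $p=\lceil C_0n/d\rceil$. We choose a small constant $h\in(0,1)$ first, then a large $C_0$, and finally the constant in Assumption 2, so that $p\le\lfloor q/4\rfloor$. The constants in Steps 1–4 do not depend on $h$ or $C_0$.

Split off disjoint blocks of coordinates $z\in\mathbb R^p$ and $\xi,\xi'\in\mathbb R^{\lfloor d/3\rfloor}$ from $x$. Let $\mathcal V$ be the set of $\lfloor d/3\rfloor\times p$ matrices $V=(v_1,\dots,v_p)$ with $\|V\|\le h$. Define
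$$F_V(x)=|z+V^\top\xi|_1-|z+V^\top\xi'|_1 .$$
This is a network of $4p$ neurons, each of path norm at most $\sqrt2$.

Let $\rho(a,t)=|a+t|-|a|-t\operatorname{sign}a$. As a function of $t$ it is convex, nonnegative, $2$-Lipschitz, and zero for $|t|\le|a|$. Hence
$$|\rho(a,t)-\rho(a,t')|\le2|t-t'|(|t|+|t'|)/|a|. \tag{4}$$
With $s_i=\operatorname{sign}(z_i)\in\{\pm1\}^p$, we have $F_V(x_i)=A_i(V)+P_i(V)-P_i'(V)$, where
$$A_i=s_i^\top V^\top(\xi_i-\xi_i'),\qquad P_i=\sum_j\rho(z_{ij},v_j\cdot\xi_i),\qquad P_i'=\sum_j\rho(z_{ij},v_j\cdot\xi_i').$$
Here $A_i$ is linear in $V$, while $P_i$ and $P_i'$ are convex and nonnegative. All three are $2h\sqrt p$-Lipschitz in $(\xi_i,\xi_i')$.

Put $M=hp\sqrt d$. By (F1), a $4h\sqrt p\,|u|$-Lipschitz function of the variables $\xi_i,\xi_i'$ satisfies
$$\Pr\big(\text{deviation from its mean}>\delta M|u|\big)\le Ce^{-c\delta^2C_0n}. \tag{5}$$
For large $C_0$ this permits a union bound over $e^{O(n)}$ events, as in Milman's proof of Dvoretzky's theorem.

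**Step 1: the block $z$.** Let $\eta=\sqrt h$ and $N_i=\#\{j:|z_{ij}|<\eta\}$. Chernoff's bound gives, with failure probability at most $2^ne^{-2\eta pd}$,
$$\sum_{i\in J}N_i\le6\eta pd\qquad\text{for all }|J|\le2d. \tag{6}$$

Call a vector $a$ *flat* if $|a|_\infty\le2|a|/\sqrt q$, and let $S$ have rows $s_i$. We claim that
$$\|\operatorname{diag}(a)S\|_*\ge c_2\,p\,|a|\qquad\text{for all flat }a. \tag{7}$$
Let $q'=\lfloor q/4\rfloor$ and $|a|=1$. The left side equals $\operatorname{tr}\big[(\sum_ia_i^2s_is_i^\top)^{1/2}\big]$, which is concave in the weights $a_i^2$. These weights sum to one and are at most $1/q'$. It therefore suffices to treat uniform weights on sets $J$ of size $q'$.

The function $\|S_J\|_*$ is convex, $\sqrt p$-Lipschitz, and at least $pq'/\|S_J\|$. By (F1) it exceeds $cp\sqrt{q'}$ except with probability $Ce^{-cpq'}$. There are at most $e^{Cq'\Lambda}$ sets $J$, and $p\ge C_0\Lambda$. Since $pq'\ge cd$, (7) holds with probability at least $1-Ce^{-cd}$.

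From now on we condition on $z_1,\dots,z_n$ satisfying (6) and (7).

**Step 2: the nonlinear terms cancel against vectors with small entries.** Let
$$U=\{u:|u|\le\sqrt2,\ |u|_\infty\le d^{-1/2}\},\qquad R(u)=\sup_{V\in\mathcal V}\Big|\sum_iu_i(P_i-P_i')\Big|.$$
We show that, with probability at least $1-Ce^{-n}$,
$$\sup_{u\in U}R(u)\le Ch^{1/4}M. \tag{8}$$

Fix $u\in U$ and bound $R(u)$ by the sum over $j$ of the suprema over $|v_j|\le h$. The processes $\rho(z_{ij},v\cdot\xi_i)-\rho(z_{ij},v\cdot\xi_i')$ are centered.

If $|z_{ij}|\ge\eta$, then (4) bounds their increments in $\psi_1$ by $C(h/\eta)|v-v'|$. By (F2), these terms contribute at most $C\sqrt h\,M$ to $\mathbb ER(u)$.

For the remaining terms we use the $\psi_2$ version of (F2). They contribute at most
$$Ch\sqrt d\sum_j\Big(\sum_{i:|z_{ij}|<\eta}u_i^2\Big)^{1/2}\le Ch\sqrt d\Big(p\sum_iu_i^2N_i\Big)^{1/2}\le C\sqrt\eta\,M.$$
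The last inequality uses (6), $u_i^2\le1/d$ and $\sum_iu_i^2\le2$.

Thus $\mathbb ER(u)\le Ch^{1/4}M$. Apply (5) on a $\frac12$-net of $U$ in the norm whose unit ball is $U$. Since $R$ is a seminorm, (8) follows.

**Step 3: a lower bound for flat vectors.** Fix sets $I,J\subset[n]$ with $|I|\le m$ and $|J|\le2d$, and fix signs $\varsigma\in\{\pm1\}^n$. Let $Q_i=P_i'$ if $\varsigma_i=1$, and $Q_i=P_i$ otherwise. Let $\mathcal V_I$ consist of those $V\in\mathcal V$ with $V^\top\xi_i=V^\top\xi_i'=0$ for all $i\in I$. For $a$ supported outside $I$, define
$$G(a)=\sup_{V\in\mathcal V_I}\ \sum_{i\notin I}a_i\big(\varsigma_iA_i-\mathbf 1_{i\in J}Q_i\big).$$
We show that, with probability at least $1-Ce^{-n}$, for all $I,J,\varsigma$,
$$G(a)\ge c_3M|a|\quad\text{for all flat }a,\qquad c_3=c_2/10. \tag{9}$$

Condition also on the rows in $I$. Exchanging $\xi_i$ and $\xi_i'$ where $\varsigma_i=-1$, we may assume that every $\varsigma_i=1$. For fixed $V$ and $i\notin I$, we have $\mathbb EP_i'\le2hN_i+2ph^2/\eta$. By (6) and $N_i\le p$, we have $\sum_{i\in J}N_i^2\le6\eta p^2d$. Cauchy–Schwarz then gives
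$$\sum_{i\in J\setminus I}|a_i|\,\mathbb EP_i'\le Ch^{1/4}M|a|. \tag{10}$$

Center the summands and apply (F2) column by column. Together with (10), this gives $\mathbb EG(a)\le CM|a|$ for every $a$. The function $G$ is nonnegative and sublinear, so (5) and a $\frac12$-net give
$$G(a)\le C_4M|a|\qquad\text{for all }a. \tag{11}$$

Now let $a$ be flat. Let $\Pi$ project onto the orthogonal complement of the vectors $\xi_i,\xi_i'$ with $i\in I$. Its rank is at least $d/4$. Set
$$D=\Pi\sum_{i\notin I}a_i\xi_is_i^\top,$$
and let $V$ be $h$ times the partial isometry in the polar decomposition of $D$. Then $V\in\mathcal V_I$, and $V$ is independent of $(\xi_i')_{i\notin I}$. By (10),
$$\mathbb EG(a)\ge h\,\mathbb E\|D\|_*-Ch^{1/4}M|a|.$$

Write $\operatorname{diag}(a)S=OH$, where $O$ has $p$ orthonormal columns supported outside $I$. Then $D=\Gamma H$, where $\Gamma$ is a standard Gaussian matrix with $p$ columns in the range of $\Pi$. By (F1) and (7),
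$$\mathbb E\|D\|_*\ge\mathbb Es_{\min}(\Gamma)\,\|H\|_*\ge\tfrac14\sqrt d\,c_2p|a|.$$
For small $h$ we obtain $\mathbb EG(a)\ge c_2M|a|/5$.

Apply (5) with $\delta=c_2/20$ on a net of the flat unit vectors of mesh $c_2/(20C_4)$. Extend from the net using $G(a)\ge G(a_0)-G(a_0-a)$ and (11). A union bound over at most $8^n$ triples $(I,J,\varsigma)$ proves (9).

We also take $h$ so small that the right side of (8) is at most $c_3M/2$. The rest of the proof is deterministic.

**Step 4: a concave lower bound.** Let $T_j=T_j(u)$ be the Euclidean norm of $u$ after deleting its $j$ entries of largest magnitude. It is continuous in $u$. Clip the entries of $u$ at $\pm T_m/\sqrt d$ to obtain $u'$, and put $u''=u-u'$. Then $u'\in T_mU$, and $u''$ has at most $m+d\le2d$ nonzero entries. Define
$$\Phi(u,V)=\sum_iu_iA_i-\sum_i(u_i'')_+P_i'-\sum_i(u_i'')_-P_i-\tfrac12c_3MT_m .$$
This function is continuous in $u$ and concave in $V$. By (8) and $P_i,P_i'\ge0$,
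$$\langle u,F_V(X)\rangle\ge\Phi(u,V). \tag{12}$$

Let $\mu=28\sqrt n/(c_3M)$ and fix $y$ with $\|y\|_\diamond\le1$. We claim that for each unit vector $u$ there are $V\in\mathcal V$ and $v\in\mathbb R^d$ with $|v|\le4$ such that
$$\mu\Phi(u,V)+\langle u,Xv\rangle-\langle u,y\rangle>0. \tag{13}$$

Choose $v$ with $\langle u,Xv\rangle=4|X^\top u|$. If $I$ indexes the $j\le m$ largest entries of $u$, then (2) gives $|X^\top u|\ge\frac12\sqrt d|u_I|-3\sqrt n\,T_j$. Also $\langle u,y\rangle\le\sqrt d|u_I|+\sqrt n\,T_j$. Therefore
$$\langle u,Xv-y\rangle\ge\sqrt d\,|u_I|-13\sqrt n\,T_j. \tag{14}$$
Let $l_0=\lfloor10\Lambda\rfloor$, so that $l_0q\le m$. There are two cases.

- Suppose $T_{lq}>T_{(l-1)q}/2$ for some $1\le l\le l_0$. Take $j=lq$. Entries outside $I$ have magnitude at most $T_{(l-1)q}/\sqrt q$, so $u_{I^c}$ is flat. Apply (9) with $a_i=|u_i|$, $\varsigma_i$ the sign of $u_i$, and $J=\operatorname{supp}u''$. On $\mathcal V_I$ the terms with $i\in I$ vanish. Since $|u_i''|\le|u_i|$ and $T_m\le T_j$, we obtain $V$ with $\mu\Phi(u,V)\ge14\sqrt n\,T_j$. Now (14) gives (13).

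- Otherwise $T_m\le2^{-l_0}\le\sqrt{d/n}/400$. Take $V=0$ and $j=m$. The left side of (13) is at least $\sqrt d\,|u_I|-27\sqrt n\,T_m$, which is positive.

**Step 5: exact interpolation.** Put $g_{V,v}(x)=\mu F_V(x)+v\cdot x$. A pair $(V,v)$ satisfying (13) at $u$ also satisfies it near $u$. For each $u$, the pairs satisfying (13) form a convex set. A partition of unity therefore gives a continuous choice $u\mapsto(V(u),v(u))$ on the sphere. Extend it homogeneously to the unit ball.

By (12) and (13), $\langle u,g_{V(u),v(u)}(X)-y\rangle>0$ on the sphere. By (F4), $g_{V,v}(X)=y$ for some $V\in\mathcal V$ and $|v|\le4$.

This network has $4p+2$ neurons and path norm at most $4\sqrt2\,p\mu+8\le C\sqrt{n/d}$. It has mean zero by symmetry, and its Lipschitz constant is at most $4\mu\sqrt p+4\le C$. The Gaussian Poincaré inequality gives $\|g_{V,v}\|_{L^2(\gamma)}\le C$. ∎

We record one consequence. Since $\Phi(u,V)\le\langle u,A(V)\rangle$, (13) with $y=0$ shows that the linear map $(V,v)\mapsto\mu A(V)+Xv$ is onto. Almost surely all $z_{ij}\ne0$, so $P_i=P_i'=0$ for small $V$. Hence:

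**(R)** For $y$ in a neighborhood of zero, a solution of $g_{V,v}(X)=y$ can be chosen with $(V,v)$ linear in $y$.

### A.2 Proof of Theorem 2

We work on the event of Theorem 1, including (3). We first bound sub-Gaussian errors in $\|\cdot\|_\diamond$.

**Lemma 1.** *Let $\Sigma\succeq0$ have trace one, and let $E_i^2=\tilde x_i^\top\Sigma\tilde x_i$. If random variables $Y_i$, not necessarily independent, satisfy $\|Y_i\|_{\psi_2}\le E_i$, then $\mathbb E\|Y\|_\diamond\le C$.*

*Proof.* Relabel so that $E_1\ge E_2\ge\cdots$. Since $\sum_{i\in J}E_i^2\le\|\tilde X_J\|^2$, (1) and (3) give $\mathbb E|Y|^2\le Cn$ and $\mathbb E\sum_{i\le m}Y_i^2\le Cd$.

Put $\ell=\log(en/m)$. For $i>m$, (3) gives $E_i^2\le C(d/i+\ell)$, and (1) gives $\ell^2\le d/m$. Let $\tau=C'd/m$ with $C'$ large. Then
$$\mathbb E(Y_i^2-\tau)_+\le CE_i^2e^{-c\tau/E_i^2}\le C\frac dm\big(e^{-i/m}+e^{-\ell}\big).$$
The sum of these bounds over $i>m$ is at most $Cd$. Finally,
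$$\max_{|J|\le m}|Y_J|^2\le\sum_{i\le m}Y_i^2+m\tau+\sum_{i>m}(Y_i^2-\tau)_+,$$
and the right side has expectation at most $Cd$. ∎

**Sampling.** Let $B=\mathcal C(\Theta)^{L/2}$, so that $\prod_l\|W_l\|_F\le B$. We treat the hidden layers in turn, without increasing any Frobenius norm.

In layer $l$, let $w_j$ and $a_j$ be the incoming and outgoing weights of neuron $j$. First shrink to zero all neurons with $|w_j||a_j|=0$, which does not change the function. If none remain, the layer is finished. Otherwise let $\hat w_j,\hat a_j$ be the directions of the remaining weights, and put
$$N=\sum_j|w_j||a_j|\le\|W_l\|_F\|W_{l+1}\|_F,\qquad \pi_j=|w_j||a_j|/N.$$
To a probability vector $\nu$ associate the weights
$$w_j(\nu)=\|W_l\|_F\sqrt{\nu_j}\,\hat w_j,\qquad a_j(\nu)=N\|W_l\|_F^{-1}\sqrt{\nu_j}\,\hat a_j .$$
Their Frobenius norms are at most the current ones. Rescale each neuron geometrically to its weights at $\nu=\pi$. This preserves the function and, by Hölder's inequality, the norm bounds.

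Now draw $j_1,\dots,j_k$ independently from $\pi$, and move $\nu$ linearly to their empirical distribution $\hat\pi$. At most $k$ neurons survive. Let $\chi(x)$ be the input to layer $l$. At time $t\in[0,1]$, the next preactivation has changed by $te(x)$, where
$$e(x)=N\sum_j(\hat\pi_j-\pi_j)\,\hat a_j\,\sigma(\hat w_j\cdot\chi(x)).$$

Symmetrize this sum and condition on the sample. By the Khintchine–Kahane inequality, the Euclidean norm of the symmetrized sum has $\psi_2$ norm at most
$$\frac{CN}{\sqrt k}\Big(\frac1k\sum_{s=1}^k(\hat w_{j_s}\cdot\chi(x))^2\Big)^{1/2}\le\frac{C\prod_{i\le l+1}\|W_i\|_F}{\sqrt k}\,(\tilde x^\top\Sigma\tilde x)^{1/2}.$$
For $l=1$ we take $\Sigma=k^{-1}\sum_s\hat w_{j_s}\hat w_{j_s}^\top$. For $l>1$ we take $\Sigma=W_1^\top W_1/\|W_1\|_F^2$, the case $W_1=0$ being trivial.

Apply Lemma 1 and the identity $\int\tilde x^\top\Sigma\tilde x\,d\gamma=1$. The later layers are Lipschitz with constant $\prod_{i>l+1}\|W_i\|_F$. Hence, for some sample, the output changes by at most $CB/\sqrt k$ throughout this step, both in $\|\cdot\|_\diamond$ on $X$ and in $L^2(\gamma)$.

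Concatenating the steps gives a path of networks $f_t$ with cost at most $\mathcal C(\Theta)$. The error $y(t)=f_\Theta(X)-f_t(X)$ is continuous, $y(0)=0$, and
$$\|y(t)\|_\diamond\le\Delta,\qquad\|f_\Theta-f_t\|_{L^2(\gamma)}\le\Delta,\qquad\Delta=CLB/\sqrt k .$$

**Correction along the path.** We use three banks of $4p+2$ spare neurons, so $k_0=3(4p+2)$. Moving between networks through spare neurons is a device used in [15].

On a fine time grid $t_0,t_1,\dots$, fit $y(t_i)$ by a network $g_i$ from Theorem 1, scaled by $\Delta$, with $g_0=0$. Store the $g_i$ alternately in the first two banks. Between consecutive grid points, use the convex combinations of $g_i$ and $g_{i+1}$. Each bank changes its contents only when its coefficient is zero.

The remaining error is continuous, vanishes at the grid points, and is uniformly small for a fine grid. Fit it in the third bank by (R), again scaled by $\Delta$. That bank is switched on before the motion and off after it, at times when it computes the zero function.

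We obtain a continuous family $g_t=\sum_j\varsigma_j\sigma(\vartheta_j(t)\cdot\tilde x)$ with fixed signs $\varsigma_j$, such that
$$g_t(X)=y(t),\qquad \sum_j|\vartheta_j(t)|\le N_0:=C\Delta\sqrt{n/d}.$$

**Placing the correction at depth $L$.** Let $b=N_0^{1/L}$. Give the spare first-layer neurons the rows $b\,\vartheta_j/\sqrt{N_0|\vartheta_j|}$, read as zero when $\vartheta_j=0$. Let $r$ be the row with entries $b\,\varsigma_j\sqrt{|\vartheta_j|/N_0}$.

For $L=2$, use $r$ as the output weights. For $L\ge3$, use the rows $r$ and $-r$ in the second matrix, the block $bI_2$ in later hidden layers, and $b(1,-1)$ at the output. The constant weights are switched on at the start, while all $\vartheta_j=0$.

These weights are continuous in $t$ and add $g_t$ to the output. The training outputs are therefore constant. The added cost is at most
$$2b^2=2(CL)^{2/L}\Big(\frac n{kd}\Big)^{1/L}\mathcal C(\Theta),$$
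and $(CL)^{2/L}$ is bounded. The final correction has $L^2(\gamma)$ norm at most $C\Delta$, which proves the bound on new inputs.

**Freeing spare neurons when $L=2$.** Balance the neurons, so that $f=\sum_jc_j\sigma(\theta_j\cdot\tilde x)$ with $|\theta_j|=1$ and cost $\sum_j|c_j|$. If more than $n$ coefficients are nonzero, their vectors $\sigma(\tilde X\theta_j)$ are linearly dependent. Move $(c_j)$ along a dependence, in a direction that does not increase $\sum_j|c_j|$, until a coefficient vanishes. Repeating this leaves at most $n$ unpruned neurons. ∎

### A.3 Proof of Theorem 3

If $\log^2n\ge d$, the elimination just described suffices. Otherwise let $s=\lfloor cd/\log n\rfloor$ and $s'=\lfloor s/256\rfloor$. By (F1), with the stated probability, $\|\tilde X\|\le4\sqrt n$ and
$$\tfrac12\sqrt d\,|u|\le|X^\top u|\le2\sqrt d\,|u|\qquad\text{for all $2s$-sparse }u. \tag{15}$$

**Sparse labels.** We use the block argument from compressed sensing, as in [14]. Let $|I|\le s'$. Split the entries of $u_{I^c}$ into blocks of size $s$ by decreasing magnitude. The norms of all blocks after the first sum to at most $|u_{I^c}|_1/\sqrt s$. Thus (15) gives
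$$|u_I|\le2|X^\top u|/\sqrt d+4|u_{I^c}|_1/\sqrt s .$$
By convex separation, for each $\zeta\in\mathbb R^I$ there is $w$ with
$$X_Iw=\zeta,\qquad|w|\le2|\zeta|/\sqrt d,\qquad|X_{I^c}w|_\infty\le4|\zeta|/\sqrt s .$$

Given $y\ge0$ supported in $I$, take $b=16|y|/\sqrt s$ and $\zeta=y_I+b\mathbf 1$. Then $|\zeta|\le2|y|$ and $|X_{I^c}w|_\infty\le b/2$. So the single neuron $\sigma(w\cdot x-b)$ has outputs exactly $y$ and path norm at most $C|y|/\sqrt s$. The inequalities have a constant relative margin. Convex optimization on the affine space $X_Iw=\zeta$ therefore finds such a neuron in polynomial time.

**A correlated neuron.** Let $\kappa=c\sqrt d/\log^{5/2}n$. For each unit vector $u$ we find a unit vector $\theta$ with
$$|\langle u,\sigma(\tilde X\theta)\rangle|\ge\kappa. \tag{16}$$
Let $I$ index the $s'$ largest entries of $u$, and let $\eta_0$ be a small constant. If $|u_I|\ge\eta_0$, fit the larger of the positive and negative parts of $u_I$ as above, and normalize.

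Otherwise draw $w\sim N(0,12d^{-1}\log n\cdot I_d)$. By (15), $d/4\le|x_i|^2\le4d$ and $|x_i-x_j|^2\ge d/2$ for $i\ne j$. Hence
$$\mathbb E\Big|\sum_ju_je^{\mathrm iw\cdot x_j}x_j\Big|^2\ge\frac d4-\frac{4d}{n^2}\ge\frac d5 .$$
This squared norm never exceeds $16n$. So with probability at least $c/n$ it exceeds $d/10$, while $|w|$ and all $|w\cdot x_i|$ are at most $C\log n$. Repeat the draw until this happens. For $\phi=\cos$ or $\phi=\sin$, we obtain a unit vector $v$ with
$$\sum_iu_i\,\phi(w\cdot x_i)\,v\cdot x_i\ge\sqrt d/5 .$$

Let $T=2\sqrt{d/s'}\le C\sqrt{\log n}$ and $J=\{i:|v\cdot x_i|>T\}$. By (15), $|J|<s'$. Thus $|u_J|\le\eta_0$ and $|X_Jv|\le2\sqrt d$.

Fix a smooth compactly supported real function $\psi$ with $\psi(t)=t$ on $[-1,1]$. Fourier inversion gives, for suitable phases $\varphi_\omega$,
$$\phi(w\cdot x)\,T\psi(v\cdot x/T)=T\int|\hat\psi(\omega)|\cos\big((w+\omega v/T)\cdot x+\varphi_\omega\big)\,d\omega .$$
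On the right, clip $t=(w+\omega v/T)\cdot x$ at $\pm R_\omega$, where $R_\omega=C\log n+|\omega|$. Call the resulting function $H$. The clipping changes nothing at $x_i$ for $i\notin J$, and $|H|\le CT$ everywhere. Therefore
$$\langle u,H(X)\rangle\ge\sqrt d/5-C\eta_0\sqrt d\ge\sqrt d/10 .$$

Each clipped cosine is a constant plus a signed mixture of the functions $\sigma(t-b)$, $|b|\le R_\omega$, of total mass at most $2R_\omega+2$. Since $\hat\psi$ decays rapidly, $H$ is a mixture of neurons of total path norm at most $CT\log^2n$. All their parameters lie in $\operatorname{span}(w,v)\times\mathbb R$. So some unit vector in this space satisfies (16) with $2\kappa$. The space has dimension at most three and the correlation is $4\sqrt n$-Lipschitz, so a grid search finds one satisfying (16).

**Exact correction.** Given an error $y$, apply (16) to $y/|y|$ and subtract that neuron with coefficient $\pm\kappa|y|/(16n)$. This multiplies $|y|^2$ by at most $1-\kappa^2/(16n)$.

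Starting from $y_0$, repeat this $\lceil16n\log n/\kappa^2\rceil$ times. The total path norm is at most $2|y_0|/\kappa$, and the remaining error has $\ell_1$ norm at most $|y_0|$. Fit it exactly by $2\lceil n/s'\rceil$ neurons for sparse labels, at cost $C|y_0|/\sqrt s$. In total we use $C(n/d)\log^6n$ neurons and path norm $C|y_0|/\kappa$.

Finally, sample $k$ neurons from a network of path norm $N$. This preserves the path norm and gives $\mathbb E|y_0|^2\le16N^2n/k$. Resample until $|y_0|\le8N\sqrt{n/k}$. The choice $k=\lceil Cn\log^5n/(d\varepsilon^2)\rceil$ makes the path norm of the correction at most $\varepsilon N$. ∎

### A.4 Proof of Theorem 4

**(i)** The output vectors of $k$-neuron networks form a locally Lipschitz image of $\mathbb R^{k(d+2)}$. This is a null set if $k(d+2)<n$.

**(ii)** Here constants may depend on $\alpha$ and $\beta$. Let $r=\lceil(n/d)^{(1-\alpha)/2}\rceil$. Split vectors as $w=(w^\parallel,w^\perp)$ with $w^\parallel\in\mathbb R^r$, and set
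$$f^\star(x)=\mathbb E_\omega\,\sigma(\omega\cdot x^\parallel),$$
where $\omega$ is uniform on the unit sphere of $\mathbb R^r$. By Carathéodory's theorem, a finite network of path norm at most $1$ fits $f^\star(X)$. Fix an even constant $p\ge2$ with $r^{-p/2}=o(1/n)$.

Suppose $f=\sum_{j\le k}a_j\sigma(w_j\cdot x+b_j)$ fits $f^\star(X)$, with $|w_j|^2+b_j^2=1$ and $\sum_j|a_j|\le1+\varepsilon\le2$. Put $g=f-f^\star$ and $\tau=\sum_j|a_j||w_j^\perp|$.

**The population error is small.** Let $\mathcal H$ be the closed absolutely convex hull of the neurons with $\sqrt r|\theta|+\sqrt d|w^\perp|\le1$. Symmetrization and two uses of the contraction inequality [17] give
$$\mathbb E\sup_{H\in\mathcal H}\Big(\|H\|_{L^1(\gamma)}-\frac1n\sum_i|H(x_i)|\Big)\le\frac Cn\,\mathbb E\sup_\theta\Big|\theta\cdot\sum_i\epsilon_i\tilde x_i\Big|\le\frac C{\sqrt n},$$
where the $\epsilon_i$ are independent signs. With probability tending to one, the supremum on the left is at most $\log n/\sqrt n$. Since $g\in(3\sqrt r+\tau\sqrt d)\mathcal H$ and $g(X)=0$,
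$$\|g\|_{L^1}\le\delta:=(3\sqrt r+\tau\sqrt d)\log n/\sqrt n .$$

Also $\|g\|_{L^2}\le3$. Let $t=\log n$, with conjugate exponent $t'$. Since $\delta\ge n^{-1/2}$, interpolation gives $\|g\|_{L^{t'}}\le C\delta$. Gaussian hypercontractivity states that $\|Q\|_{L^t}\le(t-1)^{p/2}\|Q\|_{L^2}$ for polynomials of degree at most $p$. By Hölder's inequality, the projection of $g$ onto these polynomials has $L^2$ norm at most
$$\Delta:=C\delta\log^{p/2}n .$$

**The neurons lie near $\mathbb R^r$.** Let $Q=|x^\parallel|^2-r$, so that $\|Q\|_{L^2}=\sqrt{2r}$. With $\varphi$ the Gaussian density, integration by parts gives
$$\mathbb E\big[Q\,\sigma(w_j\cdot x+b_j)\big]=\frac{|w_j^\parallel|^2}{|w_j|}\,\varphi\Big(\frac{b_j}{|w_j|}\Big)=:\varphi(0)\kappa_j,$$
read as zero if $w_j=0$. Here $0\le\kappa_j\le|w_j^\parallel|$, so $1-\kappa_j\ge(|w_j^\perp|^2+b_j^2)/2$.

Since $\mathbb E[Qf^\star]=\varphi(0)$, we have $|\sum_ja_j\kappa_j-1|\le C\sqrt r\,\Delta$. Hence
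$$D:=\sum_j(|a_j|-a_j\kappa_j)\le\varepsilon+C\sqrt r\,\Delta,$$
and Cauchy–Schwarz gives $\tau^2\le4D$.

Now $r/\sqrt n\le rd/n$, and $rd/n$ is smaller than $\varepsilon$ by a fixed power of $n$. Thus $\sqrt r\,\Delta=o(\varepsilon+\sqrt{\varepsilon D})$, which forces $D\le2\varepsilon$. It follows that
$$\Delta\le(\log n)^C\sqrt{\varepsilon d/n},\qquad\sum_ja_j=1+O(\varepsilon),\qquad\sum_j|a_j||b_j|=O(\sqrt\varepsilon). \tag{17}$$

**Few neurons leave a large component of degree $p$.** Let $h_p$ be the normalized Hermite polynomial of degree $p$, let $Z\sim N(0,1)$, and put $\lambda=\mathbb E[h_p(Z)\sigma(Z)]$. Since $p$ is even, $\lambda\ne0$. The degree-$p$ component of $f$ is $\sum_ja_j\lambda_jh_p(\hat w_j\cdot x)$, where $\hat w_j$ is the direction of $w_j$ and
$$\lambda_j=\mathbb E\big[h_p(Z)\,\sigma(|w_j|Z+b_j)\big]=\lambda+O(|b_j|).$$
Its $L^2$ norm equals the Frobenius norm of
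$$\sum_ja_j\lambda_j\,\hat w_j^{\otimes p/2}\big(\hat w_j^{\otimes p/2}\big)^\top .$$
This matrix has rank at most $k$, and by (17) its trace is $\lambda+O(\sqrt\varepsilon)$. For small $\varepsilon_0$, its Frobenius norm is therefore at least $|\lambda|/(2\sqrt k)$.

The degree-$p$ component of $f^\star$ has squared norm $\lambda^2\,\mathbb E(\omega\cdot\omega')^p\le Cr^{-p/2}\le1/n$, where $\omega'$ is an independent copy of $\omega$. Consequently
$$\frac{|\lambda|}{2\sqrt k}\le\Delta+\frac1{\sqrt n}\le(\log n)^C\sqrt{\frac{\varepsilon d}n},$$
which is the claimed lower bound on $k$. ∎
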